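\documentclass[a4paper,12pt]{article}
\usepackage[top=3cm,bottom=3cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\setlist{nolistsep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{example}{Example}

\newcommand{\abap}{ABA$^+$}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cn}{\mathit{Cn}}
\newcommand{\ot}{\leftarrow}
\newcommand{\contr}[1]{\overline{#1}}
\newcommand{\many}{\mathit{many}}
\newcommand{\bad}{\mathit{bad}}
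\newcommand{\ok}{\mathit{ok}}

\title{The Price of Weak Contraposition in \abap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\v{C}yras and Toni showed that flat \abap, a form of Assumption-Based Argumentation with preferences, behaves well under their Axiom of Weak Contraposition. We study how large a finite flat framework must become in order to satisfy this axiom, with arbitrary auxiliary sentences allowed.

Consider a framework in a standard syntactic form, with $n$ assumptions and size $s$. If only the conflict-free sets have to be kept, size $O(ns)$ suffices, even for full Contraposition, and this is tight for $n^2\leqslant s\leqslant 2^{\sqrt n/8}$. Adding only a minimal set of attacks can cost far more. For a parameter $t\leqslant n$ of the preference ordering, we prove an upper bound $O(n^2s+n^42^t)$ and, for every ordering, a worst-case lower bound $2^{t^{1/2-o(1)}}$ with $s$ polynomial in $n$. One tie in an otherwise linear ordering can give $t=n$.

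We also construct frameworks of polynomial size that can be made to satisfy the axiom with no change to their extensions, although every flat framework with the axiom and exactly the same preferred extensions has size at least $2^{n^{1/6-o(1)}}$. All the lower bounds are unconditional.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Assumption-Based Argumentation (ABA) \cite{BDKT97} represents knowledge by rules, defeasible assumptions and contraries of assumptions. It selects acceptable sets of assumptions, called extensions, in the manner of \cite{Dung95}. \abap, due to \v{C}yras and Toni \cite{CT16}, adds a preference ordering on assumptions and reverses any attack that relies on an assumption strictly less preferred than its target.

Reversal can destroy basic properties of ABA, such as Dung's Fundamental Lemma and the existence of complete extensions. In \cite{CT16} these are recovered for \emph{flat} frameworks, in which no assumption follows from others, by imposing \emph{Weak Contraposition}. This axiom asks that every reversed attack be accompanied by an attack on one of its weakest assumptions. Its attraction is economy. Full Contraposition asks for an attack on every assumption involved in a conflict, and superfluous attacks can change what is accepted.

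\begin{example}[Audit]
\label{ex:audit}
An auditor has a ledger, a receipt and a bank statement. She trusts the statement most and the other two equally. The ledger and the receipt together contradict the statement, and the receipt alone shows the ledger to be wrong. She should keep the statement and the receipt. Now suppose that a tool adds the contrapositive rule that the ledger and the statement together refute the receipt. Then a sceptical reasoner no longer accepts the receipt.
\end{example}

Frameworks need not satisfy Weak Contraposition as they are written. To apply the results of \cite{CT16} to one that does not, we must first modify it, and the ABAplus system \cite{BCT17} offers to do so by adding rules. The reach of those results thus depends on what the modification costs. One can add a contrapositive rule for each violation of the axiom, but there may be exponentially many violations. Can auxiliary sentences always compress the outcome?

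The answer depends on what has to be preserved. We consider finite flat frameworks in a standard syntactic form (section~\ref{sec:background}), with $n$ assumptions and size $s$.

\begin{enumerate}
\item \emph{Minimal change to attacks} (Theorems~\ref{thm:minupper} and~\ref{thm:minlower}). The cost is governed by a parameter $t$ of the preference ordering. It is at most $O(n^2s+n^42^t)$, and over every ordering some framework of size $n^{O(1)}$ needs $2^{t^{1/2-o(1)}}$. A linear ordering has $t=0$. Tying its two weakest assumptions gives $t=n$.
\item \emph{No change to extensions} (Theorem~\ref{thm:faithful}). Some frameworks of size $n^{O(1)}$ already satisfy the Fundamental Lemma and can be given Weak Contraposition with no effect on any semantics, but only at size $2^{n^{1/6-o(1)}}$ or more. The bound holds for every flat framework with the axiom and the same preferred extensions, whatever its rules and preferences.
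\item \emph{No change to conflicts} (Theorem~\ref{thm:neutral}). Size $O(ns)$ suffices even for full Contraposition. For $n^2\leqslant s\leqslant2^{\sqrt n/8}$, Weak Contraposition needs $\Omega(ns)$ in the worst case, even over linear orderings.
\end{enumerate}

So full Contraposition is always cheap, while the economy offered by the weaker axiom can be exponentially expensive to obtain. Earlier work on \abap\ concerns the complexity of reasoning \cite{LWJ21}, realisability of sets of extensions \cite{BRU23}, translations \cite{HPS17} and modified semantics \cite{DDKRUW24}. To our knowledge, it gives no lower bound on the size needed to satisfy Weak Contraposition. Our exponential bounds are obtained by reductions from known lower bounds for monotone circuits, and use no complexity-theoretic hypothesis.

Section~\ref{sec:background} recalls \abap\ and the results on circuits that we use, and section~\ref{sec:repairs} defines repairs. Sections~\ref{sec:minimal}--\ref{sec:neutral} treat the three requirements in turn. Section~\ref{sec:comparison} discusses related work and the origins of the techniques, and section~\ref{sec:conclusion} lists what remains open. Proofs not given in the text are in Appendix~A.

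\section{Background}
\label{sec:background}

\subsection{\abap}

We follow \cite{CT16}. A \emph{framework} $\F=(\LL,\R,\A,\contr{\phantom{a}},\leqslant)$ has a set $\LL$ of sentences, a set $\R$ of rules $z\ot y_1,\ldots,y_k$ (written $z\ot\top$ if $k=0$), a non-empty set $\A\subseteq\LL$ of assumptions, a contrary $\contr\alpha\in\LL$ for each $\alpha\in\A$, and a transitive relation $\leqslant$ on $\A$. We write $\alpha<\beta$ if $\alpha\leqslant\beta$ and $\beta\nleqslant\alpha$. The relation $<$ is a strict partial order.

A \emph{deduction} $A\vdash z$ is a finite tree of rule applications with root $z$, whose leaves are assumptions or $\top$. Its \emph{support} $A$ is exactly the set of assumptions at the leaves. For $B\subseteq\A$, let $\cn(B)$ be the set of sentences that have a deduction with support contained in $B$. The framework is \emph{flat} if $\cn(B)\cap\A=B$ for all $B\subseteq\A$. \textbf{All frameworks in this paper are finite and flat.}

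A deduction $A\vdash\contr\beta$, taken together with its target $\beta$, is \emph{reversed} if $\alpha<\beta$ for some $\alpha\in A$, and \emph{normal} otherwise. For $B,E\subseteq\A$, we say that $B$ \emph{attacks} $E$ if
\begin{itemize}
\item there is a normal deduction $A\vdash\contr\beta$ with $A\subseteq B$ and $\beta\in E$ (a \emph{normal attack}), or
\item there is a reversed deduction $A\vdash\contr\beta$ with $A\subseteq E$ and $\beta\in B$ (a \emph{reverse attack}).
\end{itemize}
This is the $<$-attack of \cite{CT16}. We drop the prefix `$<$-' throughout. Attacks persist when $B$ or $E$ grows, and
\begin{equation}
\label{eq:normal}
B\text{ normally attacks }\{\gamma\}\quad\text{iff}\quad \contr\gamma\in\cn(\{x\in B: x\not<\gamma\}).
\end{equation}

A set $E$ is \emph{conflict-free} if it does not attack itself. Equivalently, $\contr\alpha\notin\cn(E)$ for all $\alpha\in E$. It \emph{defends} $B$ if it attacks every set that attacks $B$. It is
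\begin{itemize}
\item \emph{admissible} if it is conflict-free and defends itself;
\item \emph{preferred} if it is $\subseteq$-maximal among admissible sets;
\item \emph{complete} if it is admissible and includes every set that it defends;
\item \emph{stable} if it is conflict-free and attacks $\{\beta\}$ for all $\beta\in\A\setminus E$;
\item \emph{grounded} if it is the intersection of the complete extensions;
\item \emph{ideal} if it is $\subseteq$-maximal among admissible sets included in every preferred extension.
\end{itemize}

A \emph{pivot} of a reversed deduction $A\vdash\contr\beta$ is an $\alpha\in A$ such that $\alpha<\beta$ and no member of $A$ is strictly below $\alpha$. Every reversed deduction has one. The two axioms of \cite[section~5]{CT16} read as follows.

\begin{axiom}[Contraposition]
For every deduction $A\vdash\contr\beta$ and every $\alpha\in A$, we have $\contr\alpha\in\cn((A\setminus\{\alpha\})\cup\{\beta\})$.
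\end{axiom}

\begin{axiom}[Weak Contraposition, WCP]
Every reversed deduction $A\vdash\contr\beta$ has a pivot $\alpha$ with $\contr\alpha\in\cn((A\setminus\{\alpha\})\cup\{\beta\})$.
\end{axiom}

If $\alpha$ is a pivot, no member of $(A\setminus\{\alpha\})\cup\{\beta\}$ is strictly below $\alpha$. So WCP says that this set normally attacks $\{\alpha\}$ for some pivot $\alpha$. A reversed deduction with no such pivot is a \emph{violation}. We identify violations that have the same support and target.

WCP yields the Fundamental Lemma: if an admissible $E$ defends $\{\alpha\}$, then $E\cup\{\alpha\}$ is admissible \cite[Lemma~13]{CT16}. It also ensures that preferred extensions are complete, and that the grounded and ideal extensions are unique and complete \cite[Theorem~14]{CT16}.

A rule with $k$ body sentences has \emph{size} $k+1$. The size $|\F|$ is $|\A|$ plus the total size of the rules. We call $\F$ \emph{standard} if no assumption is the head of a rule and the contraries are pairwise distinct non-assumptions that occur in no rule body. The first condition is the usual syntactic form of flatness. The second can be met by giving each $\alpha$ a fresh contrary $c_\alpha$ with a rule $c_\alpha\ot\contr\alpha$, which adds $2|\A|$ to the size and changes no attack.

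\subsection{Monotone Functions}

We view a Boolean function on a set $X$ of variables as a function of subsets $Y\subseteq X$. A \emph{program} over $X$ is a finite set of rules with no head in $X$. A sentence $o\notin X$ of the program \emph{computes} the monotone function that is $1$ on $Y$ iff $o\in\cn(Y)$. Let $h(f)$ be the least total size of a program computing $f$. Circuits have fan-in two.

\begin{lemma}
\label{lem:programs}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item A monotone circuit of size $c\geqslant1$ yields a program of size $O(c)$. A program of size $s\geqslant 1$ yields a monotone circuit of size $O(s^2)$.
\item Fixing variables does not increase $h$, and $h(f_1\vee\cdots\vee f_k)\leqslant\sum_i(h(f_i)+2)$.
\item Let $X,T$ be disjoint sets of assumptions of $\F$. There is a program over $X$ of size at most $|\F|$, mentioning no other assumption, in which each $z\notin\A$ is deducible from $Y\subseteq X$ iff $z\in\cn(Y\cup T)$ in $\F$.
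\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use one rule for each conjunction and two for each disjunction. Conversely, forward chaining stops within $s$ rounds, and a round takes $O(s)$ gates.
(ii) Erase true variables from bodies and delete rules that use false ones. For a disjunction, rename the auxiliary sentences apart and add rules $o\ot o_i$.
(iii) By flatness, deleting the rules whose head is an assumption does not change $\cn$. Then fix the members of $T$ to true and the assumptions outside $X\cup T$ to false.
\end{proof}

We use three published results.

\begin{fact}[Berkowitz \cite{Ber82}; see \cite{Weg87}]
\label{fact:slice}
Let $\varphi$ be any Boolean function on $X$ with a circuit of size $c$, negations allowed. For every $m$, the function
\[
|Y|>m\quad\text{or}\quad(|Y|=m\text{ and }\varphi(Y)=1)
\]
has a monotone circuit of size polynomial in $c$ and $|X|$. In particular, $|Y|\geqslant m$ has one of size polynomial in $|X|$.
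\end{fact}

\begin{fact}[Cavalar, Kumar and Rossman \cite{CKR22}, for the function of \cite{HR00}]
\label{fact:ckr}
For each prime $N$ there are $c,k\leqslant N$ with the following property. For a polynomial $P$ over $\mathbb F_N$ put $S_P=\{P(1),\ldots,P(k)\}$, and call $P$ eligible if $\deg P<c$ and $|S_P|\geqslant k/2$. Let $\mathrm{HR}_N(Y)=1$ iff $Y\subseteq\mathbb F_N$ includes $S_P$ for some eligible $P$. Then monotone circuits for $\mathrm{HR}_N$ have size at least $2^{N^{1/2-o(1)}}$.
\end{fact}

\begin{fact}[Cavalar et al.\ {\cite[Theorem~1]{CGRSS25}}]
\label{fact:matching}
Monotone circuits that decide whether a subgraph of $K_{k,k}$ has a perfect matching have size at least $2^{k^{1/3-o(1)}}$.
\end{fact}

By Lemma~\ref{lem:programs}(i), the last two bounds also hold for $h$.

\section{Repairs}
\label{sec:repairs}

In this section $\F$ is a standard framework.

\begin{definition}
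A \textbf{repair} of $\F$ is a finite flat framework that satisfies WCP and is obtained from $\F$ by adding sentences and rules. Assumptions, contraries and preferences are unchanged. A repair is
\begin{itemize}
\item \textbf{minimal} if no repair of $\F$ has a strictly smaller attack relation under inclusion;
\item \textbf{faithful} if it has the same extensions as $\F$ under all six semantics above;
\item \textbf{conflict-neutral} if it has the same conflict-free sets as $\F$.
\end{itemize}
\end{definition}

Repairs need not be standard. Some requirement of this kind is necessary, since adding $\contr\alpha\ot\top$ for every $\alpha$ always gives a repair.

The \emph{contrapositive} of a reversed deduction $A\vdash\contr\beta$ at a pivot $\alpha$ is the rule with head $\contr\alpha$ and body $(A\setminus\{\alpha\})\cup\{\beta\}$. We write $\F+C$ for $\F$ with the rules in $C$ added.

\begin{lemma}
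\label{lem:contra}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $C$ be a set of contrapositives of reversed deductions of $\F$. Each new deduction in $\F+C$ consists of a single rule of $C$ and is normal. The conflict-free sets do not change. If $C$ has a contrapositive of every violation of $\F$, then $\F+C$ is a repair.
\item For every repair $\F'$ there is a set $C$, consisting of one contrapositive of each violation of $\F$, such that every attack of $\F+C$ is an attack of $\F'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Contraries occur in no body and assumptions are not heads. So a deduction that uses a rule of $C$ uses no other rule. It is normal by the definition of a pivot. A set containing $\alpha$ and the body of the contrapositive includes $A\cup\{\beta\}$, so it was not conflict-free in $\F$. There are no new reversed deductions, which gives the last claim.

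(ii) A violation of $\F$ is a reversed deduction of $\F'$ with the same pivots. Choose a pivot at which $\F'$ meets WCP.
\end{proof}

\begin{definition}
Let $\F^*$ be $\F$ together with all contrapositives of all its violations. A repair of $\F$ is \textbf{frugal} if each of its attacks is an attack of $\F^*$.
\end{definition}

A frugal repair may respond to a violation at any number of pivots. It only has to refrain from attacks that no violation accounts for. For instance, repeatedly finding a violation and adding a contrapositive of it produces a frugal repair, whatever choices are made. So does any way of compressing the result that keeps its attacks and is still a repair.

\begin{proposition}
\label{prop:basic}
Minimal repairs of $\F$ exist. Every minimal repair is frugal, and every frugal repair is conflict-neutral.
\end{proposition}

\begin{proof}
$\F^*$ is a repair, and there are finitely many relations on subsets of $\A$. By Lemma~\ref{lem:contra}, a minimal repair has the attack relation of some $\F+C$ whose rules all belong to $\F^*$. The attack relation of a frugal repair lies between those of $\F$ and $\F^*$, which have the same conflict-free sets.
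\end{proof}

\begin{example}[Example~\ref{ex:audit} as a framework]
\label{ex:formal}
Let $\alpha_1,\alpha_2,\beta$ stand for the ledger, the receipt and the statement, with $\alpha_1$ and $\alpha_2$ tied strictly below $\beta$. The rules are $\contr\beta\ot\alpha_1,\alpha_2$ and $\contr{\alpha_1}\ot\alpha_2$. The reversed deduction has two pivots, and WCP is met at $\alpha_1$. So frugal repairs add no attack, and their grounded extension is $\{\alpha_2,\beta\}$. Adding $\contr{\alpha_2}\ot\alpha_1,\beta$ gives a conflict-neutral repair that is not frugal. Its grounded extension is $\{\beta\}$.
\end{example}

\section{Minimal Repairs}
\label{sec:minimal}

A deduction with one pivot leaves a repair no choice. The difficulty lies with deductions that have several pivots, and the following parameter measures how much room the ordering leaves for them.

\begin{definition}
A \textbf{fork} of $(\A,\leqslant)$ is a triple $(\alpha_1,\alpha_2,\beta)$ of distinct assumptions with $\alpha_1<\beta$, $\alpha_2<\beta$, $\alpha_1\not<\alpha_2$ and $\alpha_2\not<\alpha_1$. Its \textbf{range} is
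\[
\{x\in\A: x\not<\alpha_1\text{ and }x\not<\alpha_2\}.
\]
The \textbf{fork number} $t$ is the largest size of the range of a fork, or $0$ if there is no fork.
\end{definition}

\begin{theorem}
\label{thm:minupper}
Let $\F$ be standard, with $n$ assumptions, size $s$ and fork number $t$. Every minimal repair of $\F$ has the same attack relation as a repair of size $O(n^2s+n^42^t)$. If $t=0$, all minimal repairs have the same attack relation, and size $O(ns)$ suffices.
\end{theorem}

Exponential dependence on a power of $t$ cannot be avoided for any ordering.

\begin{theorem}
\label{thm:minlower}
Let $\leqslant$ be any transitive relation on a finite set $\A$, with sufficiently large fork number $t$. There is a standard framework with these assumptions and preferences, and with rules of total size $t^{O(1)}$, such that every frugal repair, and hence every minimal repair, has size at least $2^{t^{1/2-o(1)}}$. Both bounds depend on $t$ only.
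\end{theorem}

\subsection{The Construction}

A repair is free to choose its pivots, so we must make every choice expensive. We place a copy of the same hard problem on each side of a fork. A repair that chooses a pivot on one side will have to solve the problem on the other side.

Let $\G$ be a family of $m$-element subsets of a set $X$, where $|X|=2m$. Let $f_\G(Z)=1$ iff $Z\subseteq X$ includes a member of $\G$. Take a fork $(\alpha_1,\alpha_2,\beta)$ whose range has at least $4m+3$ elements. Inside the range choose disjoint copies $X_1,X_2$ of $X$ that avoid $\alpha_1,\alpha_2,\beta$. Let $\G_i$ be the copy of $\G$ on $X_i$.

For $i=1,2$, take programs over $X_i$, with fresh auxiliary sentences, in which
\begin{align*}
\many_i\in\cn(Y)&\quad\text{iff}\quad |Y|\geqslant m,\\
\bad_i\in\cn(Y)&\quad\text{iff}\quad |Y|>m\text{ or }(|Y|=m\text{ and }Y\notin\G_i).
\end{align*}
The standard framework $\F_\G$ has fresh contraries, these four programs, and the rules
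\[
\contr\beta\ot\alpha_1,\alpha_2,\many_1,\many_2,\qquad
\contr{\alpha_1}\ot\bad_1,\qquad
\contr{\alpha_2}\ot\bad_2 .
\]

\begin{lemma}
\label{lem:violations}
Every reversed deduction of $\F_\G$ has $\alpha_1$ and $\alpha_2$ in its support. The violations are exactly $\{\alpha_1,\alpha_2\}\cup Y_1\cup Y_2\vdash\contr\beta$ for $Y_1\in\G_1$ and $Y_2\in\G_2$.
\end{lemma}

\begin{proof}
Deductions of $\contr{\alpha_i}$ have their supports in the range of the fork, so they are normal. A deduction of $\contr\beta$ has support $A=\{\alpha_1,\alpha_2\}\cup Y_1\cup Y_2$ with $Y_i\subseteq X_i$ and $|Y_i|\geqslant m$. Every pair of $m$-element sets occurs, because an $m$-element set deduces $\many_i$ and none of its proper subsets does. Both $\alpha_1$ and $\alpha_2$ are pivots, and there may be further pivots in $Y_1\cup Y_2$.

If $Y_i\notin\G_i$ for some $i$, then $\contr{\alpha_i}\in\cn(Y_i)$ and WCP is met at $\alpha_i$. Otherwise $A\cup\{\beta\}$ deduces the contrary of no member of $A$.
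\end{proof}

\subsection{The Lower Bound}

\begin{proposition}
\label{prop:transfer}
Every frugal repair $\F'$ of $\F_\G$ satisfies
\[
h(f_\G)\leqslant(2m+1)(m+1)(|\F'|+2).
\]
\end{proposition}

\begin{proof}
Let $\{i,j\}=\{1,2\}$, $Y\in\G_i$ and $\gamma\in Y\cup\{\alpha_i\}$. For $Z\subseteq X_j$ put
\[
W=(Y\cup Z\cup\{\alpha_1,\alpha_2,\beta\})\setminus\{\gamma\},
\]
and let $\varphi_{Y,\gamma}(Z)=1$ iff $W$ normally attacks $\{\gamma\}$ in $\F'$. By \eqref{eq:normal} and Lemma~\ref{lem:programs}(iii), $h(\varphi_{Y,\gamma})\leqslant|\F'|$. Let $\psi_Y$ be the disjunction of the $m+1$ functions $\varphi_{Y,\gamma}$.

\medskip\noindent
\emph{Claim 1. If $\psi_Y(Z)=1$, then $Z$ includes a member of $\G_j$.}

Suppose $\varphi_{Y,\gamma}(Z)=1$. By frugality, $W$ attacks $\{\gamma\}$ in $\F_\G^*$. This is not a reverse attack, since by Lemmas~\ref{lem:contra}(i) and~\ref{lem:violations} every reversed deduction of $\F_\G^*$ has at least two assumptions in its support. So $W$ deduces $\contr\gamma$ in $\F_\G^*$.

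It does not do so in $\F_\G$. Indeed, if $\gamma\in Y$, then no rule of $\F_\G$ has head $\contr\gamma$. If $\gamma=\alpha_i$, then $W\cap X_i=Y\in\G_i$, which does not deduce $\bad_i$. Hence $W$ includes the body of the contrapositive at $\gamma$ of some violation $\{\alpha_1,\alpha_2\}\cup Y_1\cup Y_2\vdash\contr\beta$. Since $\gamma\notin X_j$, we get $Y_j\subseteq W\cap X_j=Z$. By Lemma~\ref{lem:violations}, $Y_j\in\G_j$.

\medskip\noindent
\emph{Claim 2. If $Y_1\in\G_1$ and $Y_2\in\G_2$, then $\psi_{Y_1}(Y_2)=1$ or $\psi_{Y_2}(Y_1)=1$.}

Apply WCP in $\F'$ to $\{\alpha_1,\alpha_2\}\cup Y_1\cup Y_2\vdash\contr\beta$. The pivot it provides lies in $Y_1\cup\{\alpha_1\}$ or in $Y_2\cup\{\alpha_2\}$. These cases give the two alternatives.

\medskip
Now regard every $\psi_Y$ as a function on $X$. Let $Q\subseteq\G$ be non-empty. The copies of its members in $\G_1$ and $\G_2$ index $2|Q|$ functions $\psi_Y$. Count, for each of them, the members of $Q$ that it accepts. By Claim~2 these counts sum to at least $|Q|^2$. So one of the functions accepts at least half of $Q$.

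Start with $Q=\G$, choose such a function, remove from $Q$ the sets it accepts, and repeat. As $|\G|\leqslant2^{2m}$, nothing is left after at most $2m+1$ rounds. The disjunction of the chosen functions is monotone and accepts all of $\G$, so it is at least $f_\G$. By Claim~1 it is at most $f_\G$. Thus $f_\G$ is a disjunction of at most $(2m+1)(m+1)$ functions $\varphi_{Y,\gamma}$, and Lemma~\ref{lem:programs}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minlower}]
For a prime $N$ put $w=N\lceil\log_2N\rceil$ and $m=N+w$. Choose the largest prime $N$ with $4m+3\leqslant t$. By Bertrand's postulate, $N=\Theta(t/\log t)$.

With the notation of Fact~\ref{fact:ckr}, encode the coefficients of each eligible $P$ as a string $b(P)\in\{0,1\}^w$. Let $X$ consist of $\mathbb F_N$, a copy $\{a':a\in\mathbb F_N\}$, and $\{1,\ldots,w\}\times\{0,1\}$. Then $|X|=2m$. Let $\G$ consist of the $m$-element sets
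\[
S_P\ \cup\ \{a':a\notin S_P\}\ \cup\ \{(l,b(P)_l):1\leqslant l\leqslant w\}
\qquad(P\text{ eligible}).
\]
Membership in $\G$ has circuits of polynomial size: read $P$ from the third part, check eligibility, and check the other two parts. By Fact~\ref{fact:slice} and Lemma~\ref{lem:programs}(i), the rules of $\F_\G$ can be taken to have total size $t^{O(1)}$.

Fixing all variables outside $\mathbb F_N$ to true turns $f_\G$ into $\mathrm{HR}_N$. Hence $h(f_\G)\geqslant2^{N^{1/2-o(1)}}=2^{t^{1/2-o(1)}}$. Proposition~\ref{prop:transfer} completes the proof, as its factor $O(t^2)$ is absorbed in the exponent.
\end{proof}

The two theorems classify preference orderings up to quasi-polynomial size, that is, size $2^{(\log s)^{O(1)}}$.

\begin{corollary}
Let $\mathcal O$ be a class of finite preference orderings. The standard frameworks with orderings in $\mathcal O$ have minimal repairs of quasi-polynomial size iff $t\leqslant(\log n)^{O(1)}$ on $\mathcal O$. The same holds for frugal repairs.
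\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:minupper}, Proposition~\ref{prop:basic} and $n\leqslant s$. For necessity, the frameworks of Theorem~\ref{thm:minlower} have size $n^{O(1)}$, so $t^{1/2-o(1)}\leqslant(\log n)^{O(1)}$.
\end{proof}

\begin{example}[One tie]
Let $n\geqslant3$. The ordering $\alpha_1<\alpha_2<\cdots<\alpha_n$ has no fork, so every standard framework over it has a minimal repair of size $O(ns)$. Now make $\alpha_1$ and $\alpha_2$ equally preferred. Then $(\alpha_1,\alpha_2,\alpha_3)$ is a fork whose range contains all $n$ assumptions. Over this total preorder, some framework of size $n^{O(1)}$ has only minimal repairs of size at least $2^{n^{1/2-o(1)}}$.
\end{example}

\section{Faithful Repairs}
\label{sec:faithful}

One may care about extensions only, and be willing to add any attacks or to rewrite the framework altogether. Extensions cannot always be kept, since a framework without WCP may have no complete extension \cite[section~5]{CT16}. The next theorem shows that keeping them can be prohibitively expensive even when it is possible.

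\begin{theorem}
\label{thm:faithful}
For every $k\geqslant1$ there is a standard framework $\F$ with $n=3k^2+10$ assumptions, size $n^{O(1)}$ and fork number $0$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\F$ satisfies the Fundamental Lemma, its preferred extensions are complete, and its grounded and ideal extensions are unique and complete;
\item $\F$ has a faithful repair;
\item every finite flat framework that satisfies WCP and has the same preferred extensions as $\F$ has size at least $2^{n^{1/6-o(1)}}$.
\end{enumerate}
\end{theorem}

In (iii) the rules, contraries and preferences are arbitrary, and there may be extra assumptions. The preferred extensions must be exactly the same sets.

\subsection{Unions of Admissible Sets}

The lower bound uses one consequence of WCP. A statement of this kind is used in the proof of \cite[Theorem~14(v)]{CT16}. We give a direct proof for finite frameworks.

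\begin{lemma}
\label{lem:union}
In a finite flat framework satisfying WCP, every conflict-free union $E$ of admissible sets is admissible. Hence the union of two distinct preferred extensions is never conflict-free.
\end{lemma}

\begin{proof}
Since attacks persist under supersets, $E$ defends $\{x\}$ for each $x\in E$. So $E$ attacks every set that attacks it normally. To deal with reverse attacks, let $A\vdash\contr\beta$ be reversed with $A\subseteq E$. We show that $E$ attacks $\{\beta\}$.

Let $\K$ be the family of subsets of $E\cup\{\beta\}$ that normally attack $E$. It is non-empty, by WCP applied to $A\vdash\contr\beta$. Give each assumption $x$ the weight $1+|\{y:x<y\}|$. Then $x<y$ implies that $x$ is heavier than $y$. Choose $K\in\K$ of least total weight. We know that $E$ attacks $K$.

If this attack is normal, its target is $\beta$, because $E$ is conflict-free. Otherwise there is a reversed deduction $A'\vdash\contr e$ with $A'\subseteq K$ and $e\in E$. By WCP it has a pivot $\alpha$ such that $K'=(A'\setminus\{\alpha\})\cup\{e\}$ normally attacks $\{\alpha\}$. Since $\alpha<e$, the set $K'\subseteq E\cup\{\beta\}$ is lighter than $K$. So $K'\notin\K$, and therefore $\alpha\notin E$. Hence $\alpha=\beta$ and $K'\subseteq E$, and again $E$ attacks $\{\beta\}$.
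\end{proof}

Thus, under WCP, the incompatibility of two preferred extensions must be witnessed by a deduction from their union. Without WCP, reverse attacks can keep them apart although their union is conflict-free. We exploit this difference.

\subsection{The Construction}

Let $X$ be the edge set of $K_{k,k}$, and let $f(Y)=1$ iff $Y\subseteq X$ includes a perfect matching. Put $V=X\cup\{p_1,p_2\}$ with $p_1,p_2$ new. Let $\PP$ consist of
\begin{itemize}
\item $Y\cup\{p_1\}$ and $Y\cup\{p_2\}$, for every $\subseteq$-minimal $Y$ with $f(Y)=1$;
\item $Z\cup\{p_1,p_2\}$, for every $\subseteq$-maximal $Z$ with $f(Z)=0$.
\end{itemize}
As $f$ is monotone and not constant, $\PP$ is an antichain with at least two members. Membership in $\PP$ is decided by $O(|X|)$ evaluations of $f$, hence in polynomial time. By Fact~\ref{fact:slice}, for $0\leqslant j\leqslant|V|$ there are programs over $V$ of polynomial size in which
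\begin{align*}
\many_j\in\cn(Y)&\quad\text{iff}\quad|Y|\geqslant j,\\
\ok_j\in\cn(Y)&\quad\text{iff}\quad|Y|>j\text{ or }(|Y|=j\text{ and }Y\in\PP).
\end{align*}

The assumptions of $\F$ are the members of $V$, a new assumption $u$, and the members of
\[
D=\{v':v\in V\cup\{u\}\}\cup\{b_0,\ldots,b_{|V|}\}\cup\{d\}.
\]
There are $3|V|+4=3k^2+10$ of them. The only preferences are $u<b_j$ for all $j$, so there is no fork. Contraries are fresh. The rules are those of the programs, renamed apart, together with
\begin{align}
&\contr x\ot x &&(x\in D),\tag{R1}\\
&\contr v\ot v',\qquad\contr{v'}\ot v,u &&(v\in V\cup\{u\}),\tag{R2}\\
&\contr{b_j}\ot u,\many_j &&(0\leqslant j\leqslant|V|),\tag{R3}\\
&\contr{b_j}\ot\ok_j &&(0\leqslant j\leqslant|V|).\tag{R4}
\end{align}
Through (R3), $\{b_j\}$ attacks $Y\cup\{u\}$ in reverse as soon as $|Y|\geqslant j$. Through (R4), $Y$ answers all these attacks iff $Y\in\PP$.

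Let $\widehat\F$ be $\F$ with the further rules
\begin{align}
&\contr u\ot b_j,\many_j &&(0\leqslant j\leqslant|V|),\tag{R5}\\
&\contr v\ot Y\cup\{u\} &&(Y\in\PP,\ v\in V\setminus Y).\tag{R6}
\end{align}

\begin{lemma}
\label{lem:extensions}
$\widehat\F$ is a repair of $\F$. In both frameworks the admissible sets are $\emptyset$ and the sets $Y\cup\{u\}$ with $Y\in\PP$, all of them are complete, and none is stable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:faithful}]
By Lemma~\ref{lem:extensions} and the properties of $\PP$, in both $\F$ and $\widehat\F$ the preferred extensions are the sets $Y\cup\{u\}$ with $Y\in\PP$, and $\emptyset$ is the only grounded and the only ideal extension. The Fundamental Lemma holds because every admissible set is complete. This proves (i) and (ii).

Let $\F'$ be as in (iii). Its assumptions include $V\cup\{u\}$, the union of the preferred extensions. For $Y\subseteq X$ let $g(Y)=1$ iff $Y\cup\{p_1,p_2,u\}$ is not conflict-free in $\F'$. The function $g$ is monotone.

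If $Y$ is minimal with $f(Y)=1$, then $Y\cup\{p_1,p_2,u\}$ is the union of two distinct preferred extensions. So $g(Y)=1$ by Lemma~\ref{lem:union}. If $Z$ is maximal with $f(Z)=0$, then $Z\cup\{p_1,p_2,u\}$ is preferred, so $g(Z)=0$. By monotonicity, $g=f$.

Add to $\F'$ a fresh sentence $o$ and a rule $o\ot x,\contr x$ for each assumption $x$. The result has size at most $4|\F'|$, and $g(Y)=1$ iff $o\in\cn(Y\cup\{p_1,p_2,u\})$. By Lemma~\ref{lem:programs}(iii) and Fact~\ref{fact:matching},
\[
4|\F'|\geqslant h(f)\geqslant2^{k^{1/3-o(1)}}=2^{n^{1/6-o(1)}}.\qedhere
\]
\end{proof}

The proof of (iii) uses WCP only through Lemma~\ref{lem:union}. This bears on the question, raised in \cite{CT16}, of relaxing WCP further. Any weaker axiom for flat frameworks under which conflict-free unions of admissible sets remain admissible is subject to the same lower bound.

\section{Conflict-Neutral Repairs}
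\label{sec:neutral}

If we ask only that no new conflicts appear, repairs are small. Their worst-case size is the same for both axioms, up to a constant factor, over a wide range of parameters.

\begin{theorem}
\label{thm:neutral}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every standard framework with $n$ assumptions and size $s$ has a conflict-neutral repair of size $O(ns)$ that satisfies Contraposition.
\item For all sufficiently large $n$ and all $s$ with $n^2\leqslant s\leqslant2^{\sqrt n/8}$, there is a standard framework with $n$ linearly ordered assumptions and size at most $2s$ whose conflict-neutral repairs all have size at least $ns/16$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:basic}, part (ii) also shows that the bound $O(ns)$ in Theorem~\ref{thm:minupper} is tight in this range. Its proof rests on the following lemma, which says that functions sharing at most one variable pairwise cannot usefully share rules.

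\begin{lemma}
\label{lem:sum}
Let $X_1,\ldots,X_r\subseteq X$ satisfy $|X_i\cap X_j|\leqslant1$ for $i\neq j$. Let $g_i$ be a monotone function on $X_i$ with $h(g_i)>2$. Suppose that a program $\Pi$ over $X$ has, for each $i$, a sentence $o_i$ computing $Y\mapsto g_i(Y\cap X_i)$. Then $\Pi$ has size at least $\sum_ih(g_i)$.
\end{lemma}

\section{Comparison}
\label{sec:comparison}

\subsection{Work on \abap}

\paragraph{Enforcing the axiom.}
The closest earlier work is ABAplus \cite{BCT17}, which enforces WCP by adding contrapositive rules. The idea behind Lemma~\ref{lem:contra}(i) comes from there. Theorem~\ref{thm:minupper} replaces rule-per-violation enforcement by a construction of size $O(ns)$ when the ordering has no fork. Theorem~\ref{thm:minlower} shows that, for orderings with a large fork number, no choice of pivots and no use of auxiliary sentences makes it polynomial.

\paragraph{Complexity.}
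Lehtonen, Wallner and J\"arvisalo \cite{LWJ21} show that in flat \abap\ verifying admissibility is coNP-complete and credulous acceptance under admissibility is $\Sigma_2^p$-complete. Such results yield obstacles to translation that are conditional on complexity classes being distinct. Theorem~\ref{thm:faithful} is unconditional, and it holds for frameworks whose extensions can be recognised in polynomial time. Frameworks without preferences satisfy WCP, so the theorem also applies to translations into flat ABA that keep the preferred extensions exactly.

\paragraph{Expressiveness and translations.}
Berthold, Rapberger and Ulbricht \cite{BRU23} study which sets of extensions flat frameworks realise with and without preferences, continuing the programme of \cite{DDLW15}. In Theorem~\ref{thm:faithful} the extensions are realisable both with and without WCP, and the separation is in size. Heyninck, Pardo and Stra{\ss}er \cite{HPS17} translate reverse attacks into direct ones using conjunctions of assumptions and contrapositive rules. This enlarges the set of assumptions, so it is not a repair in our sense.

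\paragraph{Changing the semantics.}
Dimopoulos et al.\ \cite{DDKRUW24} guarantee the existence of extensions by relaxing the complete and grounded semantics, leaving the rules alone. Our bounds quantify the cost of the alternative, which keeps the semantics and changes the rules.

\subsection{Origins of the Techniques}

Monotone circuit bounds were used to bound the size of encodings of constraints by Bessiere et al.\ \cite{BKNW09}. The halving step in Proposition~\ref{prop:transfer} is the tournament argument by which Ko \cite{Ko83} gave small circuits for P-selective sets. Self-attacking auxiliary elements, and the conflict between distinct preferred extensions, are standard tools in the study of realisability \cite{DDLW15}. Indexed copies of a rule set, as in our upper bounds, appear in \cite{HPS17}.

Lemma~\ref{lem:sum} adapts the theorem of Galbiati and Fischer \cite{GF81}, on monotone circuits for functions with disjoint variables, to possibly cyclic rules and overlaps of one variable. Set systems with such overlaps were used for monotone lower bounds by Nechiporuk; see \cite{Weg87}.

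\section{Concluding Remarks}
\label{sec:conclusion}

Every finite standard framework can be brought within the scope of the results of \cite{CT16} at polynomial cost, with its conflict-free sets unchanged. In general this cannot be done at polynomial cost if the added attacks are to be minimal. Nor can it be done if the preferred extensions are to be kept exactly, even when some repair keeps the extensions under all semantics.

Several questions remain. For minimal repairs there is a gap between the exponents $t^{1/2-o(1)}$ and $t$. Proposition~\ref{prop:transfer} loses only a polynomial factor, so a stronger monotone lower bound for some $f_\G$, with $\G$ recognised by polynomial-size circuits, would narrow it directly. Theorem~\ref{thm:faithful} says nothing about translations whose extensions contain auxiliary assumptions that are then projected away, or about non-flat target frameworks. Finally, our hard frameworks use deep deductions built from circuits. It would be useful to know which restrictions on the shape of rules guarantee small minimal repairs over all orderings.

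\section*{Appendix A. Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:minupper}]
We first treat deductions with a single pivot. Fix $\alpha<\beta$ and put
\[
U=\{x\in\A:x\not<\beta\text{ or }\alpha<x\}.
\]
Then $\alpha\notin U$, $\beta\in U$, and no member of $U$ is strictly below $\alpha$. In a deduction $A\vdash\contr\beta$, every member of $A$ strictly below $\beta$ is a pivot or lies strictly above one. Hence $\alpha$ is the only pivot iff $\alpha\in A\subseteq U\cup\{\alpha\}$.

We define a block of rules for the pair $(\alpha,\beta)$. It uses fresh sentences $z^0,z^1$ for $z\in\LL$ and $w_r$ for $r\in\R$. For each rule $r=(z\ot y_1,\ldots,y_k)$ of $\F$ it contains
\[
z^0\ot y_1^0,\ldots,y_k^0,\qquad
z^1\ot w_r,y_1^0,\ldots,y_k^0,\qquad
w_r\ot y_l^1\quad(1\leqslant l\leqslant k).
\]
It also contains
\[
x^0\ot x\quad(x\in U),\qquad\alpha^0\ot\top,\qquad\alpha^1\ot\top,\qquad
\contr\alpha\ot\beta,(\contr\beta)^1 .
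\]
The block has size $O(s)$. By induction on deductions in each direction, a set $B\subseteq\A$ deduces $z^0$ iff $\F$ has a deduction of $z$ with support in $(B\cap U)\cup\{\alpha\}$. Likewise, $B$ deduces $z^1$ iff $\F$ has such a deduction whose support contains $\alpha$.

Consequently, $B$ deduces $\contr\alpha$ through the block iff it includes the body of the contrapositive of some deduction of $\contr\beta$ whose only pivot is $\alpha$. Deductions of $\contr\alpha$ through the block have their supports in $U$, so they are normal. The attacks that they create belong to every repair, because WCP leaves no choice of pivot. As $\F$ is standard, the blocks create no other deductions of contraries.

Now let $\F'$ be a minimal repair, and take $C$ from Lemma~\ref{lem:contra}(ii). Let $\F''$ be $\F$ together with all the blocks and the rules of $C$ chosen for violations with at least two pivots. It has no new reversed deductions, and it meets WCP on all the old ones. So it is a repair. All its attacks are attacks of $\F'$, and by minimality the two attack relations coincide.

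If a violation with target $\beta$ has distinct pivots $\alpha_1,\alpha_2$, then $(\alpha_1,\alpha_2,\beta)$ is a fork whose range includes the support. So there are at most $n^32^t$ such violations. Each contrapositive has size at most $n+1$, and there are at most $n^2$ blocks. Thus $|\F''|=O(n^2s+n^42^t)$.

Suppose $t=0$. Then no deduction has two pivots, so $\F''$ does not depend on $\F'$. Moreover $U=\{x\neq\alpha:x\not<\alpha\}$, since an $x$ in the latter set but outside $U$ would form a fork with $\alpha$ and $\beta$. So the blocks for a fixed $\alpha$ can share every rule except the one with head $\contr\alpha$. This gives size $O(ns+n^2)=O(ns)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extensions}]
In both frameworks, a deduction is reversed iff its target is some $b_j$ and its support contains $u$. These are the deductions that end with (R3). Such a deduction has support $Z\cup\{u\}$ with $Z\subseteq V$ and $|Z|\geqslant j$, and its pivot is $u$. By (R5), $Z\cup\{b_j\}$ deduces $\contr u$ in $\widehat\F$. So $\widehat\F$ is a repair.

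By (R1), conflict-free sets are subsets of $V\cup\{u\}$. Let $E\subseteq V\cup\{u\}$ and $Y=E\cap V$. Only sets containing $u$ can be attacked in reverse, and (R5) and (R6) conclude no contrary of a member of $D$. So in both frameworks:
\begin{enumerate}[label=(\alph*)]
\item $E$ attacks $\{v'\}$ iff $v,u\in E$;
\item $E$ attacks $\{b_j\}$ iff $|Y|>j$, or $|Y|=j$ and $Y\in\PP$;
\item $E$ does not attack $\{d\}$.
\end{enumerate}
By (c), there is no stable extension.

\emph{Only the listed sets are admissible.} Let $E$ be admissible in either framework, and let $v\in E$. The set $\{v'\}$ attacks $E$, so $u\in E$ by (a). Then $\{b_{|Y|}\}$ attacks $E$ in reverse, so $Y\in\PP$ by (b).

\emph{The listed sets are admissible.} The empty set is not attacked. Let $E=Y\cup\{u\}$ with $Y\in\PP$. Only (R6) can give the contrary of a member of $V\cup\{u\}$ from $E$. As $\PP$ is an antichain, $E$ triggers (R6) only for $Y$ itself, and then the target is outside $E$. So $E$ is conflict-free. Suppose that $B$ attacks $E$. There are four cases, of which the last two arise only in $\widehat\F$.
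\begin{itemize}
\item Through (R2): $v'\in B$ for some $v\in E$. Then $E$ attacks $B$ by (a).
\item Through (R3): $b_j\in B$ for some $j\leqslant|Y|$. Then $E$ attacks $B$ by (b).
\item Through (R5): $b_j\in B$ and $|B\cap V|\geqslant j$. If $j\leqslant|Y|$, use (b). Otherwise $B$ contains some $v\in V\setminus Y$, and $E$ attacks $\{v\}$ by (R6).
\item Through (R6): $B$ includes some $Y'\in\PP$ that omits a member of $Y$. As $\PP$ is an antichain, there is $v\in Y'\setminus Y$, and $E$ attacks $\{v\}$ by (R6).
\end{itemize}

\emph{Admissible sets are complete.} A set that defends $B$ defends every subset of $B$. So it suffices to show that an admissible $E$ defends no $\{x\}$ with $x\notin E$. If $x\in V\cup\{u\}$, then $\{x'\}$ attacks $\{x\}$, and $E$ does not attack $\{x'\}$ by (a). If $x\in D$, then $\{x\}$ attacks itself. To defend $\{x\}$, the set $E$ would have to attack $\{x\}$, and then, being an attacker of $\{x\}$, to attack itself.
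\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $\cn$ refer to $\Pi$. For an index $i$ and a sentence $z$, define functions of $Y\subseteq X_i$ by
\[
L_{i,z}(Y)=1\text{ iff }z\in\cn(Y),\qquad
U_{i,z}(Y)=1\text{ iff }z\in\cn(Y\cup(X\setminus X_i)).
\]
Call $z$ \emph{$i$-trivial} if $L_{i,z}\leqslant\tau\leqslant U_{i,z}$ for some $\tau$ that is a constant or a single variable of $X_i$. Fix such a $\tau_{i,z}$. Every $x\in X$ is $i$-trivial: take $\tau=x$ if $x\in X_i$, and $\tau=0$ otherwise.

We claim that each $z$ is non-trivial for at most one index. Suppose $z$ is not $j$-trivial. Since $\tau=0$ fails, $z\in\cn(X_j)$. Since $\tau=1$ fails, $z\notin\cn(X\setminus X_j)$. Let $i\neq j$. If $X_i\cap X_j=\emptyset$, then $L_{i,z}=0$, so $z$ is $i$-trivial. Otherwise $X_i\cap X_j=\{x\}$ for some $x$. Let $Y\subseteq X_i$. If $x\notin Y$, then $Y\subseteq X\setminus X_j$, so $L_{i,z}(Y)=0$. If $x\in Y$, then $X_j\subseteq Y\cup(X\setminus X_i)$, so $U_{i,z}(Y)=1$. Thus $\tau=x$ shows that $z$ is $i$-trivial.

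Form a program $\Pi_i$ over $X_i$ from the rules of $\Pi$ whose heads are not $i$-trivial. In their bodies, replace each $i$-trivial $y$ by $\tau_{i,y}$. Here replacement by $1$ erases $y$, and replacement by $0$ deletes the rule. By the claim, the sizes of $\Pi_1,\ldots,\Pi_r$ sum to at most the size of $\Pi$.

Let $v_z$ be $\tau_{i,z}$ if $z$ is $i$-trivial, and the function computed by $z$ in $\Pi_i$ otherwise. We show that $L_{i,z}\leqslant v_z\leqslant U_{i,z}$. This holds by definition for $i$-trivial $z$, so let $z$ be non-trivial. Then $z\notin X$.

For the first inequality, use induction on a deduction of $z$ from $Y$ in $\Pi$. Every body sentence $y$ of its last rule has $v_y(Y)=1$. So the modified rule is present in $\Pi_i$ and applies. For the second, use induction on a deduction of $z$ from $Y$ in $\Pi_i$. Every body sentence $y$ of the original of its last rule has $U_{i,y}(Y)=1$. So $U_{i,z}(Y)=1$.

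Finally, $L_{i,o_i}=U_{i,o_i}=g_i$. As $h(g_i)>2$, the function $g_i$ is neither a constant nor a variable. So $o_i$ is not $i$-trivial, and it computes $g_i$ in $\Pi_i$. Hence $\Pi_i$ has size at least $h(g_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
(i) For each $\alpha\in\A$, add a copy of $\R$ in which every sentence $z$ is renamed to a fresh $z^\alpha$. Add also
\[
\alpha^\alpha\ot\top,\qquad x^\alpha\ot x\quad(x\in\A\setminus\{\alpha\}),\qquad
\contr\alpha\ot\beta^\alpha,(\contr\beta)^\alpha\quad(\beta\in\A).
\]
The resulting framework $\F'$ is flat and has size $O(ns)$. A set $B$ deduces $z^\alpha$ in $\F'$ iff $B\cup\{\alpha\}$ deduces $z$ in $\F$. So $B$ deduces $\contr\alpha$ through a new rule iff $B\cup\{\alpha\}$ is not conflict-free in $\F$. This condition also holds whenever $B$ deduces $\contr\alpha$ in $\F$. Since $\F$ is standard, there are no other deductions of $\contr\alpha$. Hence
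\[
B\text{ deduces }\contr\alpha\text{ in }\F'\quad\text{iff}\quad B\cup\{\alpha\}\text{ is not conflict-free in }\F.
\]
Taking $\alpha\in B$ shows that the conflict-free sets are unchanged. Let $A\vdash\contr\beta$ in $\F'$ and $\alpha\in A$, and put $B=(A\setminus\{\alpha\})\cup\{\beta\}$. Then $B\cup\{\alpha\}=A\cup\{\beta\}$ is not conflict-free in $\F$, so $B$ deduces $\contr\alpha$ in $\F'$. Thus Contraposition holds, and so does WCP.

(ii) Choose a prime $q$ with $\sqrt n/4\leqslant q\leqslant\sqrt n/2$. Then $s\leqslant2^{q/2}$. We first find a monotone function $g$ on variables $y_1,\ldots,y_q$ with
\[
s\leqslant h(g)\leqslant s+q+3.
\]
There are at least $2^{\binom q{\lfloor q/2\rfloor}}$ monotone functions on $q$ variables. Up to renaming, there are $2^{O(s\log(s+q))}$ programs of size below $s$, which is fewer when $q$ is large. So some monotone function has $h\geqslant s$. Build it from the constant $0$ by adding its minimal true sets one at a time. Each step raises $h$ by at most $q+3$, using a new output and two rules. Let $g$ be the first function in this sequence with $h(g)\geqslant s$.

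Let $X=\mathbb F_q^2$, and let $X_1,\ldots,X_r$ be its $r=q^2$ non-vertical lines. Write $X_i=\{x_{i,1},\ldots,x_{i,q}\}$. Distinct lines share at most one point. The assumptions of $\F$ are the members of $X$, new assumptions $\alpha_1,\ldots,\alpha_r,\beta$, and $n-2q^2-1\geqslant0$ unused ones. Order them linearly with $\alpha_1<\cdots<\alpha_r<\beta$ and all others above $\beta$. Contraries are fresh. The rules are those of a smallest program computing $g$ at a sentence $o$, together with
\[
y_l\ot\alpha_i,x_{i,l}\quad(1\leqslant i\leqslant r,\ 1\leqslant l\leqslant q),\qquad\contr\beta\ot o .
\]
This framework is standard. Its size is at most $n+(s+q+3)+3q^3+2$, which is at most $2s$ for large $n$.

Let $g_i$ be the function on $X_i$ obtained from $g$ by renaming $y_l$ to $x_{i,l}$. Let $\F'$ be a conflict-neutral repair. We claim that, for $Y\subseteq X$,
\[
Y\cup\{\beta\}\text{ deduces }\contr{\alpha_i}\text{ in }\F'\quad\text{iff}\quad g_i(Y\cap X_i)=1 .
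\]
Suppose $g_i(Y\cap X_i)=1$. Then $\F$ has a deduction of $\contr\beta$ with support in $Y\cup\{\alpha_i\}$. Since $g$ is not constant, the deduction uses some $y_l$, and hence uses $\alpha_i$. So $\alpha_i$ is its only pivot, and WCP in $\F'$ gives the left-hand side.

Conversely, the left-hand side implies that $Y\cup\{\alpha_i,\beta\}$ is not conflict-free in $\F'$, and hence not in $\F$. The only contrary deducible in $\F$ is $\contr\beta$, and this set deduces it only if $g_i(Y\cap X_i)=1$.

By Lemma~\ref{lem:programs}(iii) with $T=\{\beta\}$, one program over $X$ of size at most $|\F'|$ computes all the functions $g_i(Y\cap X_i)$. Lemma~\ref{lem:sum} gives $|\F'|\geqslant q^2h(g)\geqslant ns/16$.
\end{proof}

\end{document}
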